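\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title[Sharp growth of the BIBO gain]{Sharp growth of the BIBO gain of dissipative 1-D hyperbolic boundary control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ transport equations that are coupled only at the boundary, by a matrix of spectral norm at most $r<1$. Their $L^2$ gain is at most $1/(1-r)$. We show that their worst-case bounded-input bounded-output (BIBO) gain is $(1-r^2)^{-n/2}$, up to factors polynomial in $n$ and $1/(1-r)$, and we find the corresponding rate in every $L^p$. The total variation test of Schwenninger and Wierzba always succeeds for these systems, as they conjectured, but the matrix power it needs grows linearly in $n$ in the worst case. We determine the slope. For a star of $n$ identically damped strings with rationally independent lengths, the gain is bounded in $n$ exactly when the reflection coefficient has modulus below $1/3$, and it grows exponentially above this value.
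\end{abstract}

\maketitle

\section{Introduction}

Transport equations coupled through their boundary values are the basic examples of 1-D hyperbolic boundary control systems, and of distributed port-Hamiltonian systems in particular \cite{BC,JZ}. If the coupling dissipates energy, the $L^2$ norm of the output is controlled by that of the input. Bounds on amplitudes require instead \emph{bounded-input bounded-output (BIBO) stability}; see \cite{SWZ,AW} for the infinite-dimensional theory. In practice one also needs the best constant in such a bound, the \emph{BIBO gain}. In finite dimensions the two gains are close. For instance, their ratio is at most $2N+1$ for a scalar discrete-time system of order $N$ \cite{BD}.

Schwenninger and Wierzba \cite{SW} studied BIBO stability of hyperbolic systems that can be diagonalised without creating a coupling inside the domain. They reduced the question to the function $(I-M\U(s))^{-1}$, where the $n\times n$ matrix $M$ describes the boundary coupling and $\U(s)$ is a diagonal matrix of delays. In \cite[Sec.~3.5]{SW} they showed that each of the following conditions is sufficient.
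\begin{itemize}
\item[(C1)] $\|M\|_{\ell^\infty\to\ell^\infty}<1$.
\item[(C2)] The matrix $(|M_{ij}|)$ has spectral radius less than one.
\item[(C3)] For some $k_0$, the total variations of the inverse Laplace transforms of the entries of $(M\U)^{k_0}$ add up to less than one in every row.
\end{itemize}
The condition suggested by the energy balance is $\|M\|_{\ell^2\to\ell^2}<1$, and they conjectured that it implies (C3) \cite[Sec.~5.1]{SW}.

The conjecture is true, and the proof is short (Proposition~\ref{prop:upper}). BIBO stability itself in this case also follows from Wiener's lemma. Our subject is the price of passing to the energy condition. Let $\|M\|_{\ell^2\to\ell^2}\le r<1$, and use the scattering variables of Section~\ref{sec:class} as input and output, so that the $L^2$ gain is at most $1/(1-r)$. We prove the following.
\begin{enumerate}
\item The worst-case BIBO gain is $(1-r^2)^{-n/2}$, up to factors polynomial in $n$ and $1/(1-r)$. For $p\ne2$ and $\theta=|1/2-1/p|$, the worst-case $L^p$ gain grows exponentially in $n$ with base $(1-r^{1/\theta})^{-\theta}$ (Theorem~\ref{thm:gain}). The lower bounds are given by real matrices and hold for an open dense set of speeds.
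\item The least $k_0$ in (C3) is asymptotic to $\kappa(r)n$ in the worst case, where $\kappa(r)$ solves an explicit equation (Theorem~\ref{thm:depth}). For example, $\kappa(1/2)=1$.
\item Exponential growth already occurs for $n$ damped strings of rationally independent lengths tied together at one point. It sets in exactly when the damping is such that (C2) fails for large $n$ (Theorem~\ref{thm:star}).
\end{enumerate}

For generic speeds the BIBO gain is a sum of absolute values of the Taylor coefficients of a rational function of $n$ variables. The closest earlier work therefore concerns Bohr's power series theorem \cite{Bohr} on the polydisc. Our upper bound is the Cauchy--Schwarz estimate of Boas and Khavinson \cite{BK}, which Knese \cite[Lem.~2.1]{Kn} refined for functions with a contractive realisation. The usual lower bounds in that theory come from polynomials with independent random signs. These have exponentially many free parameters in the range of degrees that matters here, whereas $M$ has only $n^2$. A construction with one channel per variable is the product of Fourier matrices of Maurizi and Queff\'elec \cite{MQ}, see \cite[Sec.~4]{Kn}. It already gives exponential growth of the gain, but with a base of at most $\exp(r^2/(2e))$. A series connection of the extremal functions of Bombieri \cite{Bo} gives the correct base at the single value $r=1/\sqrt2$. To our knowledge the correct base was not known for any other $r$.

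We show that the Cauchy--Schwarz estimate is attained, up to a polynomial factor, by a suitable orthogonal matrix. The proof averages over the orthogonal group and rests on a fourth moment bound for its symmetric powers. Related moments for the unitary group have been computed by representation theory in the study of boson sampling \cite{Ne,Mh,Ko}. We use instead an integral over Gaussian vectors, in the spirit of Zirnbauer's colour--flavour transformation \cite{Zi}, together with an inequality for such vectors in four variables (Lemma~\ref{lem:four}).

Section~\ref{sec:class} introduces the systems and proves the upper bound. Section~\ref{sec:lower} contains the lower bound for a single power of $M\U$. In Section~\ref{sec:sharp} we deduce the results on the gain and on $k_0$. Section~\ref{sec:star} treats the star of strings by a direct argument.

\subsection{Notation}
The field $\mathbb K$ is $\R$ or $\C$; all results hold for both. We write $\|M\|$ for the spectral norm and $O(n)$ for the real orthogonal group. For a power series $f=\sum_\alpha c_\alpha z^\alpha$ let $\|f\|_{\ell^1}=\sum_\alpha|c_\alpha|$. We put $Z=\diag(z_1,\dots,z_n)$. The number of multi-indices $\alpha\in\mathbb N_0^n$ with $|\alpha|=k$ is
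\[
D(n,k)=\binom{n+k-1}{k},\qquad\text{and}\qquad\sum_{k\ge0}D(n,k)t^k=(1-t)^{-n}\quad(|t|<1).
\]
If the entries of $\mathbf F$ are Laplace transforms of finite measures $h_{ij}$ on $[0,\infty)$, then $\|\mathbf F\|_\M$ denotes $\max_i\sum_j|h_{ij}|([0,\infty))$. This is the norm of the associated convolution operator on $L^\infty$, so it is submultiplicative. The $L^p$ norm of a vector-valued signal is always that of $L^p([0,\infty)\times\{1,\dots,n\})$.

\section{A class of dissipative boundary control systems}\label{sec:class}

For $M\in\mathbb K^{n\times n}$ and $\lambda\in(0,\infty)^n$ let $\mathcal H=\diag(1/\lambda_1,\dots,1/\lambda_n)$. We denote by $\Sigma(M,\lambda)$ the system
\begin{equation}\label{eq:system}
\begin{aligned}
\frac{\partial x}{\partial t}(\xi,t)&=\frac{\partial}{\partial\xi}(\mathcal Hx)(\xi,t),\qquad \xi\in[0,1],\ t\ge0,\\
u(t)&=(\mathcal Hx)(1,t)-M(\mathcal Hx)(0,t),\\
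y(t)&=(\mathcal Hx)(0,t),
\end{aligned}
\end{equation}
with zero initial state. Channel $j$ delays its signal by $\lambda_j$. Hence the transfer function is
\[
\G(s)=\U(s)(I-M\U(s))^{-1},\qquad \U(s)=\diag(e^{-s\lambda_1},\dots,e^{-s\lambda_n}).
\]

\begin{dfntn}
For $1\le p\le\infty$ let $\gamma_p(M,\lambda)$ be the norm of the map $u\mapsto y$ on $L^p$, so that $\gamma_\infty$ is the BIBO gain. Further let
\[
N_k(M,\lambda)=\|(M\U)^k\|_\M,\qquad k_0(M,\lambda)=\inf\{k\ge1: N_k(M,\lambda)<1\}.
\]
For $0<r<1$, we write $\Gamma_p(n,r)$ and $k_{\max}(n,r)$ for the suprema of $\gamma_p$ and $k_0$ over all $\lambda$ and all $M\in\mathbb K^{n\times n}$ with $\|M\|\le r$.
\end{dfntn}

\begin{rmrk}
\begin{enumerate}
\item Condition (C3) says that $k_0(M,\lambda)<\infty$.
\item Since $\U$ acts isometrically on $L^p$, the gain $\gamma_p$ is also the norm of the operator with transfer function $(I-M\U)^{-1}$. In particular $\gamma_2\le1/(1-\|M\|)$ if $\|M\|<1$.
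\item The system \eqref{eq:system} belongs to the class of \cite[Sec.~3.4]{SW}, with the same $M$ and $\U$. Every system in that class has a transfer function $\mathbf Z(s)(I-M\U(s))^{-1}K^{-1}$, where $K$ is constant and $\mathbf Z$ is a finite combination of delays. Our upper bounds therefore extend to the whole class, up to the norms of these two factors.
\end{enumerate}
\end{rmrk}

We first relate gains to Taylor coefficients.

\begin{lmm}\label{lem:dictionary}
Let $f=\sum_\alpha c_\alpha z^\alpha$ with $\|f\|_{\ell^1}<\infty$, and let $\mathbf f(s)=f(e^{-s\lambda_1},\dots,e^{-s\lambda_n})$.
\begin{enumerate}
\item We have $\|\mathbf f\|_\M\le\|f\|_{\ell^1}$, with equality if the $\lambda_j$ are rationally independent.
\item Let $k\ge0$ and assume that
\begin{equation}\label{eq:generic}
\alpha\cdot\lambda\ne\alpha'\cdot\lambda\qquad\text{whenever }|\alpha|=k\text{ and }\alpha'\ne\alpha .
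\end{equation}
Then the operator with transfer function $\mathbf f$ has norm at least $(\sum_{|\alpha|=k}|c_\alpha|^q)^{1/q}$ on $L^p$, where $q=\min(p,p')$ and $1/p+1/p'=1$.
\end{enumerate}
\end{lmm}
\begin{proof}
The function $\mathbf f$ is the Laplace transform of $\sum_\alpha c_\alpha\delta_{\alpha\cdot\lambda}$, which gives (1). A scalar convolution has the same norm on $L^p$ and on $L^{p'}$, so for (2) we may work on $L^q$. Only finitely many $\alpha\cdot\lambda$ lie in any bounded set. Take as input the indicator function of a short interval. By \eqref{eq:generic}, each of its translates by $\alpha\cdot\lambda$ with $|\alpha|=k$ is disjoint from all the other translates, and (2) follows.
\end{proof}

Condition \eqref{eq:generic} excludes a locally finite union of hyperplanes in $(0,\infty)^n$. It thus holds on an open dense set that contains all rationally independent $\lambda$.

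\begin{prpstn}\label{prop:upper}
Let $\|M\|\le r<1$, $1\le p\le\infty$ and $\theta=|1/2-1/p|$. For every $\lambda$, the operator with transfer function $(M\U)^k$ has norm at most $r^k(nD(n,k))^\theta$ on $L^p$. In particular
\[
N_k(M,\lambda)\le r^k\sqrt{nD(n,k)},
\]
so that {\rm (C3)} holds.
\end{prpstn}
\begin{proof}
The entries of $(MZ)^k$ are homogeneous polynomials of degree $k$, so each row contains at most $nD(n,k)$ coefficients. On the torus $|z_1|=\dots=|z_n|=1$ we have $\|(MZ)^k\|\le r^k$. By Parseval's identity the squared moduli of the coefficients in a row add up to at most $r^{2k}$. By the Cauchy--Schwarz inequality their moduli add up to at most $r^k\sqrt{nD(n,k)}$. This proves the case $p=\infty$, and the same argument for columns proves the case $p=1$. For $p=2$ the bound is $r^k$. The Riesz--Thorin theorem gives the remaining cases. Finally, $D(n,k)$ is a polynomial in $k$, so $N_k\to0$.
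\end{proof}

The proof also shows that the entries of $(I-MZ)^{-1}$ have finite $\ell^1$ norm.

\section{A lower bound via random orthogonal matrices}\label{sec:lower}

We now show that the estimate for $N_k$ loses at most a polynomial factor.

\subsection{Gaussian vectors}
Let $\F_m$ be the Fock space of entire functions on $\C^m$, in which the monomials $\zeta^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. Then $\F_{m+m'}=\F_m\otimes\F_{m'}$. In $\F_1$ we write $f_a=\zeta^a/\sqrt{a!}$, and the number operator is given by $\mathcal Nf_a=af_a$. For a complex symmetric $m\times m$ matrix $W$ with $\|W\|<1$, the \emph{Gaussian vector} $\Omega_W(\zeta)=\exp(\frac12\zeta^TW\zeta)$ belongs to $\F_m$, and
\begin{equation}\label{eq:overlap}
\ip{\Omega_W}{\Omega_{W'}}=\det(I-W\overline{W'})^{-1/2}.
\end{equation}

The Bargmann transform identifies $\F_m$ with $L^2(\R^m)$. A positive operator $\rho$ of trace one is a \emph{Gaussian state} if its Wigner function $w_\rho$ is the density of a centred normal distribution on $\R^{2m}$. We denote the coordinates of $\R^{2m}$ by $(\mathsf q_j,\mathsf p_j)$. Formula \eqref{eq:overlap} and the following facts are standard \cite{Fo,We}.
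\begin{itemize}
\item[(G1)] The orthogonal projection onto $\Omega_W$ is a Gaussian state. Partial traces of Gaussian states are Gaussian states.
\item[(G2)] (Williamson's normal form.) The Gaussian states are exactly the operators $\mathcal U(\tau_{t_1}\otimes\dots\otimes\tau_{t_m})\mathcal U^*$, where $\mathcal U$ is metaplectic, $0\le t_j<1$ and $\tau_tf_a=(1-t)t^af_a$. In particular, the square root of a Gaussian state is a positive multiple of a Gaussian state.
\item[(G3)] (Moyal's identity.) $\tr\rho^2=(2\pi)^m\int w_\rho^2$.
\item[(G4)] (Mehler's formula.) For a Gaussian state $\rho$ and $|\vartheta_j|<\pi$,
\[
\tr\big(\rho\,e^{i\sum_j\vartheta_j\mathcal N_j}\big)=\int_{\R^{2m}}w_\rho\prod_{j=1}^m\frac{2}{1+e^{i\vartheta_j}}\,e^{i\tan(\vartheta_j/2)(\mathsf q_j^2+\mathsf p_j^2)} .
\]
\end{itemize}

\begin{lmm}\label{lem:two}
Let $\Pi$ be the orthogonal projection in $\F_2$ onto the closed span of the vectors $f_a\otimes f_a$, $a\ge0$. If $\rho$ is a positive multiple of a Gaussian state on $\F_2$, then
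\[
\tr(\rho\Pi)\le(\tr\rho^2)^{1/2}.
\]
\end{lmm}
\begin{proof}
By homogeneity we may assume $\tr\rho=1$. Let $\frac12\sigma$ be the covariance matrix of $w_\rho$, and put $\nu=(\det\sigma)^{1/4}$. Then $\tr\rho^2=\nu^{-2}$ by (G3).

We have $\Pi=\frac1{2\pi}\int_{-\pi}^\pi e^{i\vartheta(\mathcal N_1-\mathcal N_2)}\dd\vartheta$. Apply (G4) and substitute $t=\tan(\vartheta/2)$. Since $4/|1+e^{i\vartheta}|^2=1+t^2$ and $\mathrm d\vartheta=2\dd t/(1+t^2)$, we obtain
\[
\tr(\rho\Pi)=\frac1\pi\int_\R\chi(t)\dd t,\qquad \chi(t)=\int_{\R^4} w_\rho\,e^{it(\mathsf q_1^2+\mathsf p_1^2-\mathsf q_2^2-\mathsf p_2^2)} .
\]
Let $\nu_1,\dots,\nu_4$ be the eigenvalues of $\sigma^{1/2}\diag(1,1,-1,-1)\sigma^{1/2}$, so that $\prod_j|\nu_j|=\nu^4$. The Gaussian integral equals $\chi(t)=\prod_j(1-it\nu_j)^{-1/2}$. As $s\mapsto\log(1+t^2e^{2s})$ is convex,
\[
|\chi(t)|=\prod_{j=1}^4(1+t^2\nu_j^2)^{-1/4}\le\frac1{1+t^2\nu^2}.
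\]
Integration gives $\tr(\rho\Pi)\le1/\nu$.
\end{proof}

\begin{lmm}\label{lem:four}
Every Gaussian vector $\Omega_W\in\F_4$ satisfies
\[
\sum_{a\ge0}|\ip{\Omega_W}{f_a^{\otimes4}}|\le\|\Omega_W\|.
\]
\end{lmm}
\begin{proof}
Let $\Omega_W/\|\Omega_W\|=\sum_js_j\,\varphi_j\otimes\psi_j$ be a Schmidt decomposition in $\F_2\otimes\F_2$. The partial traces $\rho_1,\rho_2$ of the projection onto this vector have the eigenvalues $s_j^2$, with eigenvectors $\varphi_j$ and $\psi_j$ respectively. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_a\frac{|\ip{\Omega_W}{f_a^{\otimes4}}|}{\|\Omega_W\|}
&\le\sum_{a,j}s_j\,|\ip{\varphi_j}{f_a\otimes f_a}|\,|\ip{\psi_j}{f_a\otimes f_a}|\\
&\le\big(\tr(\rho_1^{1/2}\Pi)\,\tr(\rho_2^{1/2}\Pi)\big)^{1/2}.
\end{align*}
By (G1) and (G2), Lemma~\ref{lem:two} applies to $\rho_i^{1/2}$. It gives $\tr(\rho_i^{1/2}\Pi)\le(\tr\rho_i)^{1/2}=1$.
\end{proof}

It matters that the constant in Lemma~\ref{lem:four} is exactly one, because we will raise it to the power $n$.

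\subsection{A fourth moment estimate}
Regard $\F_{4n}$ as a space of functions of a matrix $X\in\C^{n\times4}$. The group $O(n)$ acts unitarily by left multiplication on $X$. Let $P$ be the orthogonal projection onto the invariant functions. The columns of $X$ give the decomposition $\F_{4n}=\F_n^{\otimes4}$, and the rows give $\F_{4n}=\F_4^{\otimes n}$. With $e_\alpha=\zeta^\alpha/\sqrt{\alpha!}\in\F_n$, the vector $e_\alpha^{\otimes4}$ in the first decomposition is $\bigotimes_{i=1}^nf_{\alpha_i}^{\otimes4}$ in the second.

Let $\mathcal D$ be the set of complex symmetric $4\times4$ matrices with $\|W\|<1$. It has real dimension $20$. Put $\delta(W)=\det(I-W\overline W)$. We use the following theorem on weighted Bergman spaces \cite[Ch.~XIII]{FK}.
\begin{itemize}
\item[(B)] Let $\nu>4$, and let $\mathrm d\mu_\nu=c_\nu\,\delta(W)^{\nu-5}\dd W$ be normalised to be a probability measure on $\mathcal D$. The holomorphic functions in $L^2(\mu_\nu)$ form a Hilbert space with reproducing kernel $\det(I-W\overline{W'})^{-\nu}$.
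\end{itemize}

\begin{lmm}\label{lem:moment}
For $n\ge20$ and $k\ge1$ we have
\[
\sum_{|\alpha|=k}\|Pe_\alpha^{\otimes4}\|\le e^3n^{10}(k+1)^{20}.
\]
\end{lmm}
\begin{proof}
For $W\in\mathcal D$ let $\Psi_W=\Omega_W^{\otimes n}$, that is, $\Psi_W(X)=\exp(\frac12\tr(WX^TX))$. These functions are invariant. Differentiation at $W=0$ shows that their closed span $\mathcal I$ contains all polynomials in the entries of $X^TX$. By the first fundamental theorem of invariant theory \cite[Sec.~5.2]{GW}, these are all the invariant polynomials.

Put $\nu=n/2$. By \eqref{eq:overlap}, $\ip{\Psi_W}{\Psi_{W'}}$ is the kernel in (B). Hence
\[
\|v\|^2=\int_{\mathcal D}|\ip{\Psi_W}{v}|^2\dd\mu_\nu(W)
\]
for all linear combinations $v$ of the $\Psi_{W'}$, and by continuity for all $v\in\mathcal I$. Take $v=Pe_\alpha^{\otimes4}$. Then $\ip{\Psi_W}{v}=\ip{\Psi_W}{e_\alpha^{\otimes4}}$, and also $|\ip{\Psi_W}{v}|\le\delta(W)^{-n/4}\|v\|$. Using each of these for one factor of the integrand, we get
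\begin{equation}\label{eq:L1}
\|Pe_\alpha^{\otimes4}\|\le c_\nu\int_{\mathcal D}|\ip{\Psi_W}{e_\alpha^{\otimes4}}|\,\delta(W)^{n/4-5}\dd W .
\end{equation}

For $|\alpha|=k$, the function $\ip{\Psi_W}{e_\alpha^{\otimes4}}=\prod_i\ip{\Omega_W}{f_{\alpha_i}^{\otimes4}}$ is homogeneous of degree $2k$ in $W$. Let $t=\sqrt{k/(k+1)}$, so that $t^{-2k}\le e$. By Lemma~\ref{lem:four},
\[
\sum_{|\alpha|=k}|\ip{\Psi_W}{e_\alpha^{\otimes4}}|
\le t^{-2k}\Big(\sum_{a\ge0}|\ip{\Omega_{tW}}{f_a^{\otimes4}}|\Big)^n\le e\,\delta(tW)^{-n/4}.
\]
We have $\delta(W)\le\delta(tW)$, $n/4-5\ge0$ and $\delta(tW)\ge(k+1)^{-4}$. Summing \eqref{eq:L1} over $\alpha$ therefore gives
\[
\sum_{|\alpha|=k}\|Pe_\alpha^{\otimes4}\|\le e\,(k+1)^{20}\,c_\nu\operatorname{vol}(\mathcal D).
\]
On the set $n^{-1/2}\mathcal D$, which has volume $n^{-10}\operatorname{vol}(\mathcal D)$, we have $\delta(W)^{\nu-5}\ge(1-1/n)^{2n-20}\ge e^{-2}$. Since $\mu_\nu$ is a probability measure, $c_\nu\operatorname{vol}(\mathcal D)\le e^2n^{10}$.
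\end{proof}

\subsection{The coefficients of $(VZ)^k$}

\begin{prpstn}\label{prop:flat}
For all $n\ge1$ and $k\ge0$ there is a matrix $V\in O(n)$ such that
\[
\big\|((VZ)^k)_{11}\big\|_{\ell^1}\ge(n+k)^{-35}\sqrt{D(n,k)} .
\]
\end{prpstn}
\begin{proof}
Write $D=D(n,k)$. If $k=0$ or $n<20$, then $V=I$ suffices, as $D\le(n+k)^{n-1}$. So let $n\ge20$ and $k\ge1$, and let $V$ be distributed according to Haar measure on $O(n)$. Write
\[
\tr\big((VZ)^k\big)=\sum_{|\alpha|=k}c_\alpha(V)z^\alpha .
\]
We bound $\sum_\alpha\E|c_\alpha|$ from below by testing each $c_\alpha$ against a function whose fourth moment is controlled by Lemma~\ref{lem:moment}.

\emph{Step 1: the test functions.} The standard basis of $T=(\R^n)^{\otimes k}$ is indexed by words of length $k$. Let $E_\alpha$ be the orthogonal projection onto the span of the words in which each letter $i$ occurs $\alpha_i$ times. The normalised sums of these words form an orthonormal basis of the symmetric tensors. The isometric, $O(n)$-equivariant map $v\mapsto\ip{v}{\zeta^{\otimes k}}/\sqrt{k!}$ (with the bilinear pairing) sends them to the vectors $e_\alpha\in\F_n$. We identify the two bases.

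Let $H$ be the orthogonal projection onto the space $\mathcal Y$ of traceless symmetric tensors, which correspond to harmonic polynomials. Its dimension $d$ satisfies
\begin{equation}\label{eq:dimension}
\frac dD=1-\frac{k(k-1)}{(n+k-1)(n+k-2)}\ge\frac{n-1}{n+k-1}\ge\frac1{k+1}.
\end{equation}
The complexification of $\mathcal Y$ is irreducible, with highest weight $(k,0,\dots,0)$ \cite[Sec.~5.6]{GW}. This weight has multiplicity one in the complexification of $T$, so $T$ contains only one copy of $\mathcal Y$. Put
\[
v_\alpha=He_\alpha,\qquad h_\alpha=\ip{v_\alpha}{e_\alpha},\qquad g_\alpha(V)=\ip{V^{\otimes k}v_\alpha}{v_\alpha}.
\]
Then $h_\alpha\ge0$ and $\sum_\alpha h_\alpha=\tr H=d$.

\emph{Step 2: correlation.} Let $\pi$ be the cyclic shift of the factors of $T$. Since $\tr(A^k)=\tr(A^{\otimes k}\pi)$ and $Z^{\otimes k}=\sum_\alpha z^\alpha E_\alpha$, we have $c_\alpha=\tr(V^{\otimes k}E_\alpha\pi)$. Schur's orthogonality relations and Step~1 give $\E[g_\alpha V^{\otimes k}]=d^{-1}v_\alpha v_\alpha^T$. As $v_\alpha$ is symmetric, $\pi v_\alpha=v_\alpha$ and $E_\alpha v_\alpha=h_\alpha e_\alpha$. Thus
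\begin{equation}\label{eq:correlation}
\E[c_\alpha g_\alpha]=d^{-1}\ip{E_\alpha\pi v_\alpha}{v_\alpha}=h_\alpha^2/d .
\end{equation}

\emph{Step 3: moments.} Put $a_\alpha=\E|c_\alpha|$, $b_\alpha=(\E c_\alpha^2)^{1/2}$ and $s_\alpha=(\E g_\alpha^4)^{1/2}$. On the torus $|\tr((VZ)^k)|\le n$, so $\sum_\alpha b_\alpha^2\le n^2$ by Parseval's identity. The projection $P$ is the average of the group action, so $\E g_\alpha^4=\|Pv_\alpha^{\otimes4}\|^2$. Since the orthogonal projection $H^{\otimes4}$ commutes with $P$, we get $s_\alpha\le\|Pe_\alpha^{\otimes4}\|$. Lemma~\ref{lem:moment} now gives
\[
\sum_\alpha s_\alpha\le e^3n^{10}(k+1)^{20}.
\]

\emph{Step 4: conclusion.} By \eqref{eq:correlation} and H\"older's inequality,
\[
h_\alpha^2/d\le\|c_\alpha\|_{L^{4/3}}\|g_\alpha\|_{L^4}\le(a_\alpha b_\alpha s_\alpha)^{1/2}.
\]
Take square roots, sum over the $D$ values of $\alpha$ and apply H\"older's inequality again. This yields
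\[
d=\sum_\alpha h_\alpha\le d^{1/2}\Big(\sum_\alpha a_\alpha\Big)^{1/4}\Big(\sum_\alpha b_\alpha^2\Big)^{1/8}\Big(\sum_\alpha s_\alpha\Big)^{1/4}D^{3/8}.
\]
Together with \eqref{eq:dimension} and Step~3 we obtain
\[
\E\big\|\tr((VZ)^k)\big\|_{\ell^1}=\sum_\alpha a_\alpha\ge\frac{(d/D)^2\sqrt D}{n\sum_\alpha s_\alpha}\ge\frac{\sqrt D}{e^3n^{11}(k+1)^{22}} .
\]
Hence, for some $V$, some diagonal entry of $(VZ)^k$ has $\ell^1$ norm at least $\sqrt D/(e^3n^{12}(k+1)^{22})$. This is at least $(n+k)^{-35}\sqrt D$, because $n+k\ge21>e^3$. Conjugating $V$ by a permutation matrix moves the entry to position $(1,1)$.
\end{proof}

\begin{rmrk}
The polynomial $((VZ)^k)_{11}$ lies in the Schur--Agler class. Proposition~\ref{prop:flat} therefore shows that the coefficient bound of \cite[Lem.~2.1]{Kn} is sharp up to a polynomial factor, uniformly in the degree and the number of variables. We have not tried to optimise the exponent $35$.
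\end{rmrk}

\section{Sharp bounds for the gain and for the test (C3)}\label{sec:sharp}

\subsection{The gain}

\begin{thrm}\label{thm:gain}
Let $0<r<1$ and $p\in[1,\infty]\setminus\{2\}$, and put $\theta=|1/2-1/p|$ and $R=r^{1/\theta}$.
\begin{enumerate}
\item For every $n\ge1$,
\[
\Big(\frac{1-R}{2n}\Big)^{36}(1-R)^{-\theta n}\le\Gamma_p(n,r)\le\frac{4n}{\theta\,(1-R)^{1-\theta}}\,(1-R)^{-\theta n}.
\]
In particular $\lim_{n\to\infty}\Gamma_\infty(n,r)^{1/n}=(1-r^2)^{-1/2}$.
\item There is a $V\in O(n)$ such that $\gamma_p(rV,\lambda)$ satisfies the lower bound in {\rm(1)} for all $\lambda$ in an open dense set containing every rationally independent vector. It suffices to use the first input and the first output.
\end{enumerate}
\end{thrm}
\begin{proof}
Write $D_k=D(n,k)$. For the upper bound let $t=(n+1)R/(1+nR)\in(R,1)$. Proposition~\ref{prop:upper} and H\"older's inequality give
\[
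\Gamma_p(n,r)\le n^\theta\sum_{k\ge0}(R^kD_k)^\theta\le n^\theta\,(1-R/t)^{-\theta n}\,\big(1-t^{\theta/(1-\theta)}\big)^{-(1-\theta)} .
\]
Here $(1-R/t)^{-n}=(1+1/n)^n(1-R)^{-n}\le e(1-R)^{-n}$. Moreover $\theta\le\theta/(1-\theta)\le1$, so
\[
1-t^{\theta/(1-\theta)}\ge\theta(1-t)\ge\frac{\theta(1-R)}{n+1}.
\]
The upper bound follows, since $\sqrt e\,(n+1)\le4n$.

For the lower bound, the numbers $R^kD_k(1-R)^n$, $k\ge0$, form a probability distribution with mean $\mu=nR/(1-R)$. By Markov's inequality at least half of its mass lies in $[0,2\mu]$. This interval contains at most $2n/(1-R)$ integers. Hence there is a $k$ with
\[
R^kD_k\ge\frac{1-R}{4n}\,(1-R)^{-n}\qquad\text{and}\qquad n+k\le\frac{2n}{1-R}.
\]
Take $V$ from Proposition~\ref{prop:flat} for this $k$, and let $\lambda$ satisfy \eqref{eq:generic}. The homogeneous part of degree $k$ of $((I-rVZ)^{-1})_{11}$ is $r^k((VZ)^k)_{11}$. For $q=\min(p,p')$, the $\ell^q$ norm of its coefficients is at least $D_k^{1/q-1}$ times their $\ell^1$ norm. As $1/q-1/2=\theta$, Lemma~\ref{lem:dictionary} gives
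\[
\gamma_p(rV,\lambda)\ge(n+k)^{-35}(R^kD_k)^\theta\ge\Big(\frac{1-R}{2n}\Big)^{35}\Big(\frac{1-R}{4n}\Big)^{1/2}(1-R)^{-\theta n}.
\]
This implies the stated bound.
\end{proof}

\begin{rmrk}
If all $\lambda_j$ are equal, then $N_k=\|M^k\|_{\ell^\infty\to\ell^\infty}\le\sqrt n\,r^k$, so the BIBO gain is at most $\sqrt n/(1-r)$. By part (2), an arbitrarily small change of the Hamiltonian can raise it to the exponential worst case.
\end{rmrk}

For $p=\infty$ the upper bound reads $\Gamma_\infty(n,r)\le8n(1-r^2)^{-(n+1)/2}$. It also has the exact order when $n$ is fixed and the damping becomes weak.

\begin{prpstn}
For every $n$ there is a $c_n>0$ such that
\[
\Gamma_\infty(n,r)\ge c_n(1-r)^{-(n+1)/2}\qquad\text{for all }0<r<1.
\]
\end{prpstn}
\begin{proof}
Let $V_j$ act as $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ on the coordinates $1$ and $j$, and as the identity on the others. Put $V=V_n\cdots V_2$. Eliminating the coordinates $2,\dots,n$ in turn gives
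\[
((I-VZ)^{-1})_{11}=\Big(1-z_1\prod_{j=2}^n\varphi(z_j)\Big)^{-1},\qquad\varphi(z)=\frac{1+\sqrt2z}{\sqrt2+z}.
\]
For rationally independent $\lambda$ it follows that
\[
\gamma_\infty(rV,\lambda)\ge\sum_{m\ge0}r^m\|\varphi(r\,\cdot)^m\|_{\ell^1}^{n-1}.
\]
The function $\varphi$ maps the unit circle smoothly to itself and is not a multiple of a monomial. By a classical theorem \cite[Ch.~VI]{Ka}, this implies $\|\varphi^m\|_{\ell^1}\ge c\sqrt m$ for some $c>0$. By Cauchy's estimate on the circle $|z|=6/5$, there is an $L$ such that for all $m\ge1$ the coefficients of $\varphi^m$ of index above $Lm$ have total modulus at most one. If $r\ge1/2$ and $1\le m\le1/(1-r)$, then $r^m\ge1/4$, and so $\|\varphi(r\,\cdot)^m\|_{\ell^1}\ge4^{-L}(c\sqrt m-1)$. Summing over those $m$ with $4/c^2\le m\le1/(1-r)$ proves the claim for $r$ near one. For the other $r$ it follows from $\Gamma_\infty\ge1$.
\end{proof}

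\subsection{The power needed in (C3)}
Let $h(\kappa)=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa$. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\lim_{n\to\infty}\frac1n\log D(n,\lceil\kappa n\rceil)=h(\kappa)\qquad(\kappa>0).
\end{equation}
The quotient $h(\kappa)/\kappa$ decreases strictly from $\infty$ to $0$. So for $0<r<1$ there is a unique $\kappa(r)>0$ with
\[
h(\kappa(r))=2\kappa(r)\log(1/r).
\]
We have $\kappa(1/2)=1$, and $\kappa(r)\sim er^2$ as $r\to0$.

\begin{thrm}\label{thm:depth}
For every $0<r<1$,
\[
\lim_{n\to\infty}\frac{k_{\max}(n,r)}n=\kappa(r).
\]
\end{thrm}
\begin{proof}
Let $\kappa>\kappa(r)$. By Proposition~\ref{prop:upper} and \eqref{eq:stirling}, $N_{\lceil\kappa n\rceil}<1$ for all large $n$, uniformly in $M$ and $\lambda$. This is the upper bound.

For the lower bound we need a single matrix for which all powers up to a given one fail the test. We obtain it by chaining copies of one block. Fix $0<\kappa<\kappa(r)$, and choose $0<\varepsilon<r$ such that $h(\kappa)>2\kappa\log(1/(r-\varepsilon))$. By Proposition~\ref{prop:flat} and \eqref{eq:stirling} there are $m$ and $V\in O(m)$ such that, with $l=\lceil\kappa m\rceil$, the polynomial
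\[
f=(r-\varepsilon)^l((VZ)^l)_{11}
\]
in $m$ variables satisfies $\varepsilon\|f\|_{\ell^1}\ge2$. We keep $m$ and $V$ fixed.

Given $n$, let $L=\lfloor n/m\rfloor$. Let $M$ be block upper bidiagonal, with $L$ diagonal blocks $(r-\varepsilon)V$ and superdiagonal blocks $\diag(\varepsilon,0,\dots,0)$, completed to size $n$ by zeros. Then $\|M\|\le r$. Let $\lambda$ be rationally independent. We denote the variables of the $i$-th block by $z^{(i)}$.

Let $k=j(l+1)+s$ with $1\le j<L$ and $0\le s\le l$. Consider the entry of $(MZ)^k$ in the first row and in the $q$-th column of block $j+1$. It is a sum over paths that pass through the blocks in order, and that move from one block to the next only between their first indices. Select the terms of degree $l$ in $z^{(1)}$, of degree $l+1$ in each of $z^{(2)},\dots,z^{(j)}$, and of degree $s+1$ in $z^{(j+1)}$. They add up to
\[
\prod_{i=1}^j\Big(\varepsilon f(z^{(i)})\,z_1^{(i+1)}\Big)\cdot(r-\varepsilon)^s\big((VZ^{(j+1)})^s\big)_{1q}.
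\]
The $\ell^1$ norm is multiplicative for polynomials in disjoint sets of variables, and monomial factors do not change it. Also $\sum_q\|((VZ)^s)_{1q}\|_{\ell^1}\ge\sum_q|(V^s)_{1q}|\ge1$. Summing over $q$ gives
\[
N_k(M,\lambda)\ge2^j(r-\varepsilon)^l .
\]
Hence there is a $k_*$, independent of $n$, such that $N_k\ge1$ for $k_*\le k<L(l+1)$.

Now let $n$ be so large that $L(l+1)\ge2k_*$. Every $k<k_*$ has a multiple in $[k_*,2k_*)$. By submultiplicativity, $N_k<1$ is then impossible for such $k$ as well. Thus $k_0(M,\lambda)\ge L(l+1)\ge\kappa(n-m)$, and the result follows on letting $n\to\infty$ and then $\kappa\uparrow\kappa(r)$.
\end{proof}

\section{A star of damped strings}\label{sec:star}

The matrices of Proposition~\ref{prop:flat} are not explicit. We now show that exponential growth also occurs in a simple mechanical system. Take $n$ copies of the damped string of \cite[Sec.~3.5]{SW}, with unit density and tension and with lengths $\ell_1,\dots,\ell_n$, and tie their undamped ends together. The displacements satisfy
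\begin{gather*}
\partial_t^2w_j=\partial_\xi^2w_j\ \text{ on }[0,\ell_j],\qquad \partial_\xi w_j(\ell_j,t)=-\eta\,\partial_tw_j(\ell_j,t),\\
\partial_tw_1(0,t)=\dots=\partial_tw_n(0,t)=y(t),\qquad u(t)=-\frac1n\sum_{j=1}^n\partial_\xi w_j(0,t),
\end{gather*}
where $\eta>0$ is the damping coefficient. The input is the force per string applied at the junction, and the output is the velocity of the junction. With the reflection coefficient $\varrho=(\eta-1)/(\eta+1)$, the transfer function is
\begin{equation}\label{eq:star}
\Big(\frac1n\sum_{j=1}^n\frac{1+\varrho z_j}{1-\varrho z_j}\Big)^{-1},\qquad z_j=e^{-2s\ell_j}.
\end{equation}
Taking real parts shows that the $L^2$ gain is at most $(1+|\varrho|)/(1-|\varrho|)$ for all $n$.

In characteristic variables the network has $2n$ channels. Its boundary matrix is $\left[\begin{smallmatrix}0&S\\-\varrho I&0\end{smallmatrix}\right]$, where $S_{ij}=2/n-\delta_{ij}$. For $n\ge2$, condition (C2) thus reads $|\varrho|(3-4/n)<1$. It holds for all $n$ exactly when $|\varrho|\le1/3$, that is, when $1/2\le\eta\le2$.

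Define real functions $\phi_a$ by
\[
\exp\Big(-\tau\frac{1+\zeta}{1-\zeta}\Big)=\sum_{a\ge0}\phi_a(\tau)\zeta^a,\qquad\text{and put}\qquad \beta=\max_{\tau\ge0}\sum_{a\ge0}|\varrho|^a|\phi_a(\tau)| .
\]

\begin{thrm}\label{thm:star}
Let $\gamma^{(n)}$ be the BIBO gain of the star of $n$ strings with rationally independent lengths. Then $\gamma^{(n)}$ depends only on $n$ and $|\varrho|$, and $(\gamma^{(n)})^{1/n}\to\beta$. Moreover:
\begin{enumerate}
\item If $|\varrho|<1/3$, then $\gamma^{(n)}$ is bounded by, and converges to, $(1-|\varrho|)/(1-3|\varrho|)$.
\item If $|\varrho|=1/3$, then $\beta=1$ and $\gamma^{(n)}\to\infty$.
\item If $|\varrho|>1/3$, then $\beta>1$, so that $\gamma^{(n)}$ grows exponentially.
\end{enumerate}
\end{thrm}
\begin{proof}
By Lemma~\ref{lem:dictionary}, $\gamma^{(n)}$ is the $\ell^1$ norm of \eqref{eq:star} as a power series in $z$. This norm depends only on $n$ and $|\varrho|$, and the case $\varrho=0$ is trivial. So let $0<\varrho<1$, and put
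\[
B(\tau)=\sum_{a\ge0}\varrho^a|\phi_a(\tau)|,\qquad q=\frac{1+\varrho}{1-\varrho}.
\]
Cauchy's estimate on $|\zeta|=\sqrt\varrho$ gives $|\phi_a(\tau)|\le\varrho^{-a/2}e^{-c\tau}$ with some $c>0$. Hence $B$ is continuous and decays exponentially, and its maximum $\beta$ is attained.

Using $1/x=n\int_0^\infty e^{-n\tau x}\dd\tau$ for $\operatorname{Re}x>0$, we find that the coefficient of $z^\alpha$ in \eqref{eq:star} is
\[
n\varrho^{|\alpha|}\int_0^\infty\prod_{j=1}^n\phi_{\alpha_j}(\tau)\dd\tau .
\]
Let $\epsilon_a\in\{-1,1\}$ be any signs and put $\Phi=\sum_a\epsilon_a\varrho^a\phi_a$. Multiplying the coefficients by $\prod_j\epsilon_{\alpha_j}$ and summing gives the first inequality in
\begin{equation}\label{eq:sandwich}
n\int_0^\infty\Phi(\tau)^n\dd\tau\le\gamma^{(n)}\le n\int_0^\infty B(\tau)^n\dd\tau .
\end{equation}
The second is the triangle inequality. It implies $\limsup(\gamma^{(n)})^{1/n}\le\beta$.

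Choose the signs so that $\Phi=\beta$ at a maximum point of $B$. Since $\phi_0=e^{-\tau}>0$, we have $\epsilon_0=1$, and therefore $\Phi\ge2e^{-\tau}-B>-\beta$. As $\Phi$ is continuous and tends to zero, $\Phi\ge-\beta'$ for some $0<\beta'<\beta$. With $\Phi_+=\max(\Phi,0)$ we get
\[
\int_0^\infty\Phi^n\ge\int_0^\infty\Phi_+^n-(\beta')^{n-1}\int_0^\infty B,\qquad\Big(\int_0^\infty\Phi_+^n\Big)^{1/n}\to\beta .
\]
This proves $(\gamma^{(n)})^{1/n}\to\beta$.

Next, the generating function equals $e^{-\tau}\exp(-2\tau\zeta/(1-\zeta))$. Changing the sign in the second exponent gives a majorant of its coefficients, so
\[
B(\tau)\le e^{-(2-q)\tau},\qquad 2-q=\frac{1-3\varrho}{1-\varrho}.
\]
As $B(0)=1$, we obtain $\beta=1$ for $\varrho\le1/3$. By \eqref{eq:sandwich} we also obtain $\gamma^{(n)}\le1/(2-q)$ for $\varrho<1/3$.

Finally choose $\epsilon_0=1$ and $\epsilon_a=-1$ for $a\ge1$. Then $\Phi(\tau)=2e^{-\tau}-e^{-q\tau}$ is positive, with $\Phi(0)=1$ and $\Phi'(0)=q-2$. If $\varrho>1/3$, this gives $\beta\ge\max\Phi>1$. In general, \eqref{eq:sandwich} and Fatou's lemma give
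\[
\liminf_{n\to\infty}\gamma^{(n)}\ge\liminf_{n\to\infty}\int_0^\infty\Phi(t/n)^n\dd t\ge\int_0^\infty e^{-(2-q)t}\dd t ,
\]
which completes the proof of (1) and (2).
\end{proof}

\begin{rmrk}
The threshold $1/3$ is the radius in Bohr's theorem \cite{Bohr}, applied to the generating function of the $\phi_a$. These networks are BIBO stable for every $\eta>0$. But once $\eta$ leaves the range in which (C2) holds for all $n$, no criterion can supply a bound on the gain that is subexponential in $n$ and valid for all lengths.
\end{rmrk}

\section{Conclusion}

\subsection{Some open questions}
Theorem~\ref{thm:gain} determines the exponential rate of the worst-case gain, but not the polynomial factor. It would be interesting to know whether the maximum of $N_k$ over orthogonal matrices and delays is within an absolute constant of $\sqrt{nD(n,k-1)}$. We also do not know an explicit family of matrices that attains the rate for a general value of $r$.

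\subsection{Outlook}
Lossless junctions of strings are reciprocal, which makes their scattering matrices symmetric. Theorem~\ref{thm:star} shows that this does not prevent exponential growth. Our averaging argument does not apply to symmetric matrices, however, and the worst-case rate in that class remains open.

\end{document}
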